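\documentclass[11pt]{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{fullpage}
\usepackage[numbers,sort]{natbib}
\usepackage[breaklinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\numberwithin{theorem}{section}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\tf}[1]{\boldsymbol{#1}}
\newcommand{\Ph}{\tf\Phi}
\newcommand{\Phix}{\tf\Phi_x}
\newcommand{\Phiu}{\tf\Phi_u}
\newcommand{\D}{\tf\Delta}
\newcommand{\A}{\tf A}
\newcommand{\B}{\tf B}
\newcommand{\E}{\tf E}
\newcommand{\K}{\tf K}
\newcommand{\Q}{\tf Q}
\newcommand{\x}{\tf x}
\newcommand{\y}{\tf y}
\newcommand{\uu}{\tf u}
\newcommand{\vv}{\tf v}
\newcommand{\w}{\tf w}
\newcommand{\what}{\hat{\tf w}}
\newcommand{\dy}{\tf\delta_y}
\newcommand{\du}{\tf\delta_u}
\newcommand{\eps}{\varepsilon}
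\newcommand{\R}{\mathbb{R}}
\newcommand{\LTV}{\mathcal{L}_{\mathrm{TV}}}
\newcommand{\LTI}{\mathcal{L}_{\mathrm{TI}}}
\newcommand{\Sp}{\tf S_+}
\newcommand{\Sm}{\tf S_-}
\newcommand{\norm}[1]{\left\|#1\right\|}

\title{A Direct Proof of the Robust Performance Conditions\\ for System Level Synthesis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the necessary and sufficient conditions of Matni and Sarma for $\mathcal L_1$ robust performance in System Level Synthesis (SLS). The setting is theirs: a discrete-time linear time-invariant plant under linear time-invariant state feedback, with unstructured, causal, linear time-varying uncertainty of bounded $\ell_\infty$-induced norm. We choose a disturbance that contains every finite sign pattern, and a perturbation that reinforces it in proportion to the largest state or input seen so far. If the loop is stable, the resulting amplitude converges, and its limit solves a scalar linear equation that yields both the stability margin and the worst-case gain. No reduction of robust performance to robust stability and no structured small gain theorem are needed. The argument also settles the boundary case in which the worst-case gain equals the performance level.
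\end{abstract}

\section{Introduction}
\label{sec:introduction}

A robustness test is most informative when it is exact, so that a controller which fails the test really does fail on some plant in the uncertainty set. Showing that a test is sufficient often takes only a small gain estimate. Showing that it is necessary is harder, because a bad plant must be produced. For time-varying uncertainty measured in the $\ell_\infty$-induced norm, this was done by Dahleh and Ohta \cite{dahleh1988} for stability with one uncertain block, and by Khammash and Pearson \cite{khammash1990,khammash1991} for stability and performance with several blocks.

Matni and Sarma \cite{matni2019} brought this theory to System Level Synthesis (SLS) \cite{wang2019,anderson2019}, in which the design variable is the nominal closed loop response $\Ph$ from disturbance to state and input. Their main result characterizes robust performance at level $\gamma$, for an output weight $\Q$ and unstructured uncertainty of size $\eps$, by the convex constraint
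\[
\norm{\Q\Ph}+\gamma\eps\norm{\Ph}<\gamma .
\]
Their proof writes the perturbed loop as a linear fractional transformation and then invokes two theorems. The first \cite[Theorem 5.1]{khammash1990} converts robust performance into robust stability of a larger system with a second, fictitious, uncertain block. The second \cite[Theorem 6.3]{khammash1990} characterizes robust stability under such block-diagonal uncertainty. Streamlined accounts of this theory \cite{khammash1993,dahleh1993,dahleh1995} express the stability test through the spectral radius of a matrix of norms. Its necessity is shown by building an unbounded signal one time window after another, and then fitting a perturbation to that signal. Formulas for worst-case performance are also known in this literature (see \cite{khammash1993,sokolov2001}). In subsequent work related to SLS, \cite{chen2019} proves a finite-horizon sufficient condition, while \cite{li2022,kjellqvist2022} quote the stability test from \cite{dahleh1993}.

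In this paper, we prove the result of \cite{matni2019} by following one trajectory of the original loop. We borrow two ideas from the classical necessity proofs \cite{dahleh1988,khammash1991,dahleh1993}: letting the amplitude of a signal follow the running maximum of an output, and realizing this by a linear perturbation that reads one past sample at a time. We borrow a third from worst-case identification, where Tse, Dahleh, and Tsitsiklis \cite{tse1993} use an input containing all finite sign sequences. The point of combining them, which to our knowledge is new, is that such an input is worst-case for all stable time-invariant systems at once. The signs can therefore be fixed in advance, and only a monotone scalar amplitude is left to analyze. Specifically, we provide:
\begin{itemize}
\item A proof of the conditions of \cite{matni2019}, for unstructured time-varying uncertainty and time-invariant responses of any dimension and of finite or infinite impulse response, that uses no result from robust control. The fictitious block, the spectral radius test, and the window-by-window growth estimates are all replaced by the equation $r=1+\eps\norm{\Ph}r$ for the limiting amplitude $r$.
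\item One explicit perturbation, independent of $\Q$ and $\gamma$, that destabilizes the loop if any admissible perturbation does, and otherwise attains the worst-case gain. This gives exact conditions for both strict and non-strict performance specifications, and corrects a boundary case in \cite{matni2019}.
\end{itemize}

Section \ref{sec:notation} fixes notation, and Section \ref{sec:operator} derives the closed loop equations of the SLS controller. Section \ref{sec:robust} states and proves the robust performance theorem. Section \ref{sec:distributed} deduces its synthesis form under structural constraints, and Section \ref{sec:conclusion} concludes.

\section{Notation and Preliminaries}
\label{sec:notation}

Signals $\x=(x_t)_{t\ge0}$ and operators are set in bold. We write $|x|$ for the largest absolute entry of a vector, and let $\norm{\x}=\sup_t|x_t|$ and $\norm{\x}_T=\max_{t\le T}|x_t|$. The shifts are $\Sp\x=(0,x_0,x_1,\dots)$ and $\Sm\x=(x_1,x_2,\dots)$. Thus $\Sp$ preserves norms, $\Sm\Sp=I$, and $\Sp\Sm\x=\x$ whenever $x_0=0$.

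A causal linear operator is a block lower-triangular matrix, and so acts on all signals, bounded or not. It is strictly causal if its diagonal blocks vanish. For strictly causal $\E$, the equation $\vv=\w+\E\vv$ is a recursion, so $(I-\E)^{-1}$ exists as a causal linear operator.

The norm $\norm{\tf G}$ of an operator is always the $\ell_\infty\to\ell_\infty$ induced norm, which is the supremum of its absolute row sums. The causal linear operators of finite norm are called $\ell_\infty$-stable and form the space $\LTV$. They satisfy $\norm{\tf G\x}_T\le\norm{\tf G}\norm{\x}_T$. The linear time-invariant (LTI) ones form the subspace $\LTI$, on which
\begin{equation}\label{eq:norm}
(\tf G\x)_t=\sum_{k=0}^t G_kx_{t-k},\qquad \norm{\tf G}=\max_i\sum_{k\ge0}\sum_j|(G_k)_{ij}| .
\end{equation}
A constant matrix is identified with the memoryless operator that it defines. An interconnection is \emph{well posed} if its inputs determine all of its signals uniquely and causally, and is \emph{$\ell_\infty$-stable} if, in addition, the map from the inputs to these signals has finite norm.

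\section{Operator System Responses}
\label{sec:operator}

For $\A,\B\in\LTV$, consider the plant
\begin{equation}\label{eq:plant}
\x=\Sp(\A\x+\B\uu+\w),
\end{equation}
with $x_t,w_t\in\R^n$ and $u_t\in\R^p$. Two strictly causal operators $\Phix,\Phiu\in\LTV$ define the SLS controller
\begin{equation}\label{eq:controller}
\uu=\Phiu\Sm\what+\du,\qquad \what=\x+\dy-(\Phix\Sm-I)\what,\qquad \hat w_0=0 .
\end{equation}
The inputs $\dy$ and $\du$ serve to test internal stability: stability of the loop refers to the map $(\w,\dy,\du)\mapsto(\x,\uu,\what)$. The initialization $\hat w_0=0$ discards the measurement at time $0$, so we take $\dy$ to vanish at that time. We abbreviate
\[
\y=\begin{bmatrix}\x\\ \uu\end{bmatrix},\qquad \Ph=\begin{bmatrix}\Phix\\ \Phiu\end{bmatrix}.
\]
The following description of the loop is \cite[Theorem 3.5]{matni2019}, which extends a result of \cite{matni2017}. We include the calculation so that nothing is assumed.

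\begin{proposition}\label{prop:loop}
Suppose that $(I-\Sp\A)\Phix-\Sp\B\Phiu=\Sp(I-\E)$ for a strictly causal linear operator $\E$. Then the loop \eqref{eq:plant}--\eqref{eq:controller} is well posed, and $\y=\Ph(I-\E)^{-1}\w$ when $\dy$ and $\du$ are zero. The loop is $\ell_\infty$-stable if and only if $(I-\E)^{-1}\in\LTV$.
\end{proposition}

\begin{proof}
Write $\what=\Sp\vv$. The controller equations become $\x=\Phix\vv-\dy$ and $\uu=\Phiu\vv+\du$. After substituting these and cancelling $\Sp$, the plant equation becomes
\[
(I-\E)\vv=\w+(\Sm-\A)\dy+\B\du .
\]
This has a unique solution $\vv$. The values $x_t,u_t,\hat w_t$ involve $\vv$ only through $v_0,\dots,v_{t-1}$, which depend only on inputs up to time $t$, so the loop is well posed.\footnote{The controller is itself a recursion: $(\Phix\Sm-I)\what=\Sp(\A\Phix+\B\Phiu-\E)\vv$, whose value at time $t$ uses only $\hat w_1,\dots,\hat w_{t-1}$.} If $(I-\E)^{-1}$ has finite norm, these formulas show that the loop is stable. Conversely, the map $\w\mapsto\what$ is $\Sp(I-\E)^{-1}$, which has the same norm as $(I-\E)^{-1}$.
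\end{proof}

\section{Robust Performance under Unstructured Uncertainty}
\label{sec:robust}

We now fix nominal matrices $(\hat A,\hat B)$ and a bound $\eps\ge0$, and take $\A=\hat A+\D_A$ and $\B=\hat B+\D_B$ in \eqref{eq:plant}. A perturbation $\D=[\D_A,\ \D_B]\in\LTV$ is \emph{admissible} if $\norm{\D}\le\eps$. A response $\Ph$ is \emph{achievable} if
\begin{equation}\label{eq:achievable}
(I-\Sp\hat A)\Phix-\Sp\hat B\Phiu=\Sp,\qquad \Ph\in\LTI\text{ strictly causal}.
\end{equation}
This is the affine constraint of \cite{matni2019}, except that we do not need $\Ph$ to be rational. The controlled output is $\tf z=\Q\y$ for a weight $\Q\in\LTI$, for example $\Q=[C,\ D]$, and the \emph{gain} of the loop is the norm of the map $\w\mapsto\tf z$.

For achievable $\Ph$, Proposition \ref{prop:loop} applies with $\E=\D\Ph$. The response to $\w$ is therefore given by
\begin{equation}\label{eq:loop}
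\vv=\w+\D\Ph\vv,\qquad \y=\Ph\vv,\qquad \tf z=\Q\Ph\vv,
\end{equation}
and the loop is $\ell_\infty$-stable exactly when the map $\w\mapsto\vv$ has finite norm.

\begin{theorem}\label{thm:main}
Let $\Ph$ be achievable, and let $\Q\in\LTI$ and $\eps\ge0$. The loop is $\ell_\infty$-stable for every admissible $\D$ if and only if $\eps\norm{\Ph}<1$, in which case
\begin{equation}\label{eq:gain}
\max_{\D\text{ admissible}}\norm{\Q\Ph(I-\D\Ph)^{-1}}=\frac{\norm{\Q\Ph}}{1-\eps\norm{\Ph}} .
\end{equation}
Consequently, for every $\gamma\ge0$:
\begin{enumerate}
\item The loop is $\ell_\infty$-stable with gain less than $\gamma$ for every admissible $\D$ if and only if
\begin{equation}\label{eq:condition}
\norm{\Q\Ph}+\gamma\eps\norm{\Ph}<\gamma .
\end{equation}
\item The loop is $\ell_\infty$-stable with gain at most $\gamma$ for every admissible $\D$ if and only if $\eps\norm{\Ph}<1$ and $\norm{\Q\Ph}+\gamma\eps\norm{\Ph}\le\gamma$.
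\end{enumerate}
\end{theorem}

\subsection{A Universal Disturbance}

Let $\tf s=(s_t)_{t\ge0}$ be the signal obtained by listing all finite words over the alphabet $\{-1,1\}^n$ one after another. Each word occurs in $\tf s$ infinitely often, since it begins infinitely many longer words.

\begin{lemma}\label{lem:signs}
Let $v_t=r_ts_t$, where the scalars $r_t\ge0$ are nondecreasing with finite limit $r$. Then $\norm{\tf G\vv}=r\norm{\tf G}$ for every $\tf G\in\LTI$ with $n$ inputs.
\end{lemma}

\begin{proof}
Since $\norm{\vv}=r$, we have $\norm{\tf G\vv}\le r\norm{\tf G}$. Take a row $i$ attaining the maximum in \eqref{eq:norm} and put $c_k=\sum_j|(G_k)_{ij}|$, so that $\sum_kc_k=\norm{\tf G}$. Fix $N$. There are arbitrarily large $t$ such that, for $k=0,\dots,N$, the vector $s_{t-k}$ matches the signs of row $i$ of $G_k$. For such $t$,
\[
\norm{\tf G\vv}\ \ge\ \sum_{k=0}^t r_{t-k}(G_ks_{t-k})_i\ \ge\ r_{t-N}\sum_{k\le N}c_k-r\sum_{k>N}c_k .
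\]
Let $t\to\infty$ along these times, and then let $N\to\infty$.
\end{proof}

\subsection{Necessary and Sufficient Conditions}

\begin{proof}[Proof of Theorem \ref{thm:main}]
\emph{Sufficiency.} This is the usual small gain estimate. Suppose that $\eps\norm{\Ph}<1$ and that $\D$ is admissible. By \eqref{eq:loop}, $\norm{\vv}_T\le\norm{\w}+\eps\norm{\Ph}\norm{\vv}_T$ for every $T$, so $\norm{\vv}\le\norm{\w}/(1-\eps\norm{\Ph})$. Hence the loop is stable, and its gain is at most the right-hand side of \eqref{eq:gain}.

\emph{Necessity.} Now let $\eps\norm{\Ph}$ be arbitrary. As $\Ph$ is causal, we may define $\vv$ and $\y=\Ph\vv$ recursively by
\begin{equation}\label{eq:recursion}
v_t=r_ts_t,\qquad r_0=1,\qquad r_t=1+\eps\max_{k<t}|y_k|\quad(t\ge1).
\end{equation}
For each $t\ge1$, choose a time $k_t<t$ and a signed standard basis vector $e_t\in\R^{n+p}$ with $e_t^\top y_{k_t}=\max_{k<t}|y_k|$. With these choices held fixed, define a linear operator on arbitrary signals $\tf\xi$ by
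\[
(\D_\star\tf\xi)_0=0,\qquad (\D_\star\tf\xi)_t=\eps\,s_t\,e_t^\top\xi_{k_t}\quad(t\ge1).
\]
It is strictly causal with $\norm{\D_\star}\le\eps$, and so is admissible. Moreover $(\D_\star\y)_t=(r_t-1)s_t$, that is, $\vv=\tf s+\D_\star\Ph\vv$. Thus $\vv$ is the solution of \eqref{eq:loop} for $\D=\D_\star$ and $\w=\tf s$.

Suppose that the loop is stable for $\D_\star$. Then $\vv$ is bounded, so the nondecreasing sequence $r_t=|v_t|$ has a finite limit $r\ge1$. Passing to the limit in \eqref{eq:recursion} and applying Lemma \ref{lem:signs} to $\Ph$ gives
\begin{equation}\label{eq:fixed}
r=1+\eps\norm{\Ph\vv}=1+\eps\norm{\Ph}\,r .
\end{equation}
Hence $\eps\norm{\Ph}<1$ and $r=1/(1-\eps\norm{\Ph})$. Applying the lemma to $\Q\Ph$ gives $\norm{\tf z}=r\norm{\Q\Ph}$. Since $\norm{\tf s}=1$, the perturbation $\D_\star$ attains the upper bound, which proves \eqref{eq:gain}.

Statements 1 and 2 follow by clearing the denominator in \eqref{eq:gain}. For statement 1, note that \eqref{eq:condition} already forces $\eps\norm{\Ph}<1$.
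\end{proof}

We close the section by matching Theorem \ref{thm:main} to the formulation printed in \cite{matni2019}.

\begin{remark}
Condition \eqref{eq:condition} is the inequality in (4.12) of \cite{matni2019}. There it is paired with the specification (4.7) that the gain be at most $\gamma$. By Theorem \ref{thm:main}, this pairing is correct except when the worst-case gain equals $\gamma$, and that exception does occur. Take $n=p=1$, $\hat A=0$, $\hat B=1$, $\Q=[1,\ 0]$, $\eps=1/2$, $\Phix=\Sp$, and $\Phiu=0$. Every admissible loop is stable with gain at most $\gamma=2$, yet \eqref{eq:condition} reads $2<2$. Statements 1 and 2 give the exact equivalence for each form of the specification.
\end{remark}

\begin{remark}
Equations (4.3)--(4.7) of \cite{matni2019} have $\Sp\D\Ph$ where \eqref{eq:loop} has $\D\Ph$. The additional delay amounts to allowing only the strictly causal admissible perturbations. Since $\D_\star$ is one of them, Theorem \ref{thm:main} holds with either expression.
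\end{remark}

\section{Distributed Controller Synthesis}
\label{sec:distributed}

Delay, sparsity, and locality requirements enter SLS as a subspace constraint $\Ph\in\mathcal S$ on the nominal response \cite{wang2018,wang2019}, and rationality of $\Ph$ can be imposed in the same way. Theorem \ref{thm:main} concerns one response at a time, so it remains exact under any such constraint, provided that the uncertainty stays unstructured. We also check that nothing is lost by using the implementation \eqref{eq:controller}.

\begin{corollary}\label{cor:synthesis}
Let $\mathcal S$ be any set of responses, and let $\Q\in\LTI$ and $\eps,\gamma\ge0$. The following are equivalent:
\begin{enumerate}
\item Some causal LTI controller $\uu=\K\x$ with nominal response in $\mathcal S$ makes the loop $\ell_\infty$-stable, with gain less than $\gamma$, for every admissible $\D$.
\item Some $\Ph\in\mathcal S$ satisfies \eqref{eq:achievable} and \eqref{eq:condition}.
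\end{enumerate}
\end{corollary}

\begin{proof}
Given $\Ph$, use the controller \eqref{eq:controller} and apply Theorem \ref{thm:main}. This controller has nominal response $\Ph$, and it implements the causal LTI law $\K=(\Sm\Phiu)(\Sm\Phix)^{-1}$.

Given $\K$, let $\Ph$ be its map $\w\mapsto\y$ for $\D=0$. This map is stable, strictly causal, and LTI, and the nominal plant equation is \eqref{eq:achievable}. The perturbed plant is the nominal plant driven by $\vv=\w+\D\y$, so \eqref{eq:loop} holds under $\K$ as well. Since $\w\mapsto\y$ has finite norm, so does $\w\mapsto\vv$. The controller \eqref{eq:controller} built from $\Ph$ is therefore stabilizing, with the same gain as $\K$, for every admissible $\D$. Theorem \ref{thm:main} now gives \eqref{eq:condition}.
\end{proof}

The same proof applies to the non-strict specification, using statement 2 of Theorem \ref{thm:main}. In both cases the constraints on $\Ph$ are convex whenever $\mathcal S$ is convex.

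\section{Conclusion and Future Work}
\label{sec:conclusion}

We proved the $\mathcal L_1$ robust performance conditions of Matni and Sarma directly from the closed loop equations. One disturbance attains the norms of both $\Ph$ and $\Q\Ph$, so the necessity of the stability condition and of the performance condition can both be read off from the scalar equation \eqref{eq:fixed}. No rate of growth has to be estimated, and the critical case $\eps\norm{\Ph}=1$ needs no separate argument.

The perturbation $\D_\star$ is time-varying, may have unbounded memory, and may couple any two subsystems, all of which the uncertainty model of \cite{matni2019} permits. For smaller classes, such as memoryless perturbations or those confined to the edges of a network, the conditions remain sufficient, but we make no claim of necessity. It would be interesting to see how far a version of \eqref{eq:recursion} with one amplitude per subsystem shortens the structured theory.

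\end{document}
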